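# When is undersmoothing optimal? Coverage accuracy and local power of confidence intervals for a probability density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall compared two treatments of bias in confidence intervals for a density, and found undersmoothing the better. We compare undersmoothing with all procedures. Suppose a confidence set for $f(x)$ has coverage within $\varepsilon$ of its nominal level, uniformly over densities which near $x$ obey fixed positive upper and lower bounds and a fixed bound on the $r$th derivative. Let $\varepsilon\to0$ no faster than $n^{-\kappa}$, where $\kappa<r$. We show that a false value at a distance of order $n^{-r/(2r+1)}$ is then also covered with the nominal probability, up to $\varepsilon^{1/(2r+1)-o(1)}$. Suitably calibrated undersmoothing attains this exponent. Over a range of somewhat smaller distances we obtain sharper answers. Against one-sided alternatives undersmoothing is optimal, constant included, and every optimal procedure asymptotically makes the same decisions. Against two-sided alternatives it is not rate optimal. It loses a factor $\{\log(1/\varepsilon)\}^{r/(2r+1)}$ to a randomized interval that pairs large bandwidths with small ones, and that interval is rate optimal.

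*Key words and phrases.* Analytic continuation, bias, confidence interval, coverage, local power, undersmoothing.

## 1. Introduction

A confidence interval for a probability density must deal with the bias of the estimator on which it is built. Hall [10] asked how this should be done when a given number of derivatives is assumed and the aim is accurate coverage. With four derivatives, his two-sided undersmoothed bootstrap interval has coverage error and squared width of order $n^{-4/5}$, against $n^{-12/17}$ for explicit bias correction. Calonico, Cattaneo and Farrell [3] showed that bias correction does at least as well as undersmoothing once the variance of the correction is allowed for. In [4] they found the best uniform rate of coverage error among Wald intervals based on local polynomial regression, using a criterion that goes back to Hall and Jing [11].

Each of these comparisons takes place inside a specified family of kernel methods. The underlying question is wider. If coverage must be accurate to within $\varepsilon$, how informative can a confidence set be, and does undersmoothing achieve that limit? We study this question for arbitrary confidence sets, which may be nonlinear or randomized and may use any number of data-driven bandwidths.

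Length alone is a poor guide in such generality. A very conservative interval, replaced by the empty set with probability $1-\alpha$, is fairly short and has coverage very close to $\alpha$. However, it treats the true value and nearby false values alike. We therefore use Neyman's criterion, the probability of covering a false value. The *gain* at distance $t$ is the amount by which the probability of covering $f(x)-t$ falls below $\alpha$.

Assume $r$ bounded derivatives and a density bounded away from zero near $x$. Require coverage error at most $\varepsilon$ uniformly over the class, where $n^{-\kappa}\le\varepsilon\to0$ for some $\kappa<r$, and evaluate the gain at densities interior to the class. Write $t=\tau n^{-r/(2r+1)}$ and $\ell=\log(1/\varepsilon)$. We reach three conclusions.

First, for bounded $\tau$ no confidence set has gain exceeding $\varepsilon^{1/(2r+1)}\exp(C\ell^{1/2})$. The exponential factor cannot be removed when $\tau$ is a large constant. Undersmoothing has gain of order $\varepsilon^{1/(2r+1)}$, so no treatment of bias improves on it by a power of $\varepsilon$.

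Second, for $\varepsilon^{1/4}\le\tau\le1/\ell$ we find the largest one-sided gain, with its constant. It is attained by undersmoothing, with a randomized calibration when $\varepsilon$ is very small. Any procedure that attains it agrees with the undersmoothed interval about the false value, with probability tending to one.

Third, in the same range the largest two-sided gain has exact order $\tau^2(\varepsilon\ell^r)^{1/(2r+1)}$. Undersmoothing until the squared standardized bias is $O(\varepsilon)$ yields only $O(\tau^2\varepsilon^{1/(2r+1)})$. Thus undersmoothing is not rate optimal in the two-sided problem, which was the main subject of [10].

The closest earlier work on unrestricted procedures is of three kinds. Pfanzagl [16] obtained qualitative results to the effect that locally uniform convergence of coverage is incompatible with optimal nonparametric rates. Low [13] and Derumigny and Schmidt-Hieber [5] bounded the variance of estimators with small bias. Donoho [6], Low [14], Armstrong and Kolesár [1] and Freeman [8] studied length and power when only undercoverage is penalized. Our constant comes from the hardest-subfamily idea used in [6] and [13]. That idea alone does not suffice here, since the false values we consider are much further away than those in the hardest subfamily. We bridge the gap by continuing the coverage probability analytically in the density. Complex interpolation has been used for a different statistical purpose by Polyanskiy, Suresh and Wu [17].

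Section 2 gives the criteria and the undersmoothed intervals. Section 3 states and discusses the theorems, and Section 4 proves them.

## 2. Criteria and intervals

**2.1. Summary.** Section 2.2 defines coverage error and gain. Section 2.3 describes the undersmoothed intervals and the constant that governs their performance.

**2.2. Coverage error and gain.** Let $X_1,\dots,X_n$ be a random sample from a density $f$. Fix an integer $r\ge1$ and a compact interval $U$ with $x$ in its interior. Let $\mathscr F(a,b,L)$ be the class of densities for which, on $U$, we have $a\le f\le b$ and $f^{(r-1)}$ is Lipschitz with constant $L$. Put
$$\mathscr F=\mathscr F(a,b,L),\qquad \mathscr F_0=\mathscr F(a_0,b_0,L_0),$$
where $0<a<a_0<b_0<b$ and $0<L_0<L$. We assume that $\mathscr F_0$ contains a density $f_\circ$ satisfying its three bounds strictly.

A confidence set $I$ may depend on the sample and on independent auxiliary variables. We ask only that each event $\{u\in I\}$ be measurable. For a fixed level $0<\alpha<1$, its coverage error, gain and two-sided gain are
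$$e(I)=\sup_{f\in\mathscr F}|P_f\{f(x)\in I\}-\alpha|,$$
$$G(I,f,t)=\alpha-P_f\{f(x)-t\in I\},\qquad G_2(I,t)=\inf_{f\in\mathscr F_0}\min\{G(I,f,t),G(I,f,-t)\}.$$
Throughout, $\varepsilon=\varepsilon(n)$ satisfies
$$\varepsilon\to0,\qquad \varepsilon\ge n^{-\kappa}\quad\text{for a fixed }\kappa<r.\tag{2.1}$$
We use the notation
$$q=\frac1{2r+1},\qquad \ell=\log\frac1\varepsilon,\qquad \rho=n^{-rq},\qquad t=\tau\rho,\qquad M=|\tau|^{2+1/r}=n|t|^{2+1/r}.$$
Here $\rho$ is the minimax rate for estimating $f(x)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z=\Phi^{-1}(\alpha)$, and $\|\cdot\|$ for the $L^2$ norm.

**2.3. Undersmoothed intervals.** By a kernel we mean a bounded, compactly supported function $K$ with $\int K=1$ and $\int y^iK(y)\,dy=0$ for $1\le i<r$. Define
$$B(K)=\sup_{|g^{(r)}|\le1}\Big|\int Kg-g(0)\Big|,\qquad Q=\inf_K B(K)\|K\|^{2r},$$
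$$\sigma_*=\Big\{\frac{\phi(z)\,L\,Q\,f(x)^r}{\varepsilon\,n^r}\Big\}^{q}.\tag{2.2}$$
Then $0<Q<\infty$; see Step (iv) of Section 4. When $r=1$ the triangular kernel gives $Q=2/9$. Note that $t/\sigma_*\asymp\tau\varepsilon^q$.

The best bandwidth depends on $f(x)$. We therefore set aside $\lfloor n^{1/2}\rfloor$ observations and form from them a histogram estimate $\tilde\theta$ of $f(x)$, with bin width $n^{-1/4}$, truncated to $[a,b]$. Relabel the other observations $X_1,\dots,X_N$. Given $K$ and $0<\gamma<1$, define $h$ and $\sigma$ by
$$\sigma^2=\tilde\theta\|K\|^2/(Nh),\qquad \phi(z)LB(K)h^r/\sigma=(1-\gamma)\varepsilon.\tag{2.3}$$
Let $\hat f$ be the mean of the $N$ variables $h^{-1}K\{(X_i-x)/h\}$, and let $N\hat\sigma^2$ be their sample variance. The *plain* undersmoothed interval is $(\hat f-\hat\sigma z,\infty)$.

When $\varepsilon$ is smaller than the error of the normal approximation, we calibrate by a bounded martingale. This is an adaptation of Gaussian-efficient betting, due to Martinez-Taboada and Ramdas [15]; see also [18]. Put $\Gamma=\phi\circ\Phi^{-1}$, $s^2=h\tilde\theta\|K\|^2$, $\bar Y=\sup|K|+2bh$ and
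$$w_i=\frac1{s(N-i+1)^{1/2}},\qquad \lambda_i(p)=\min\Big\{w_i\Gamma(p),\ \frac p{2\bar Y},\ \frac{1-p}{2\bar Y}\Big\}.$$
For $0\le u\le2b$, let
$$Y_i=K\{(X_i-x)/h\}-hu,\qquad p_0=\alpha,\qquad p_i=p_{i-1}-\lambda_i(p_{i-1})Y_i.\tag{2.4}$$
Each $p_i$ lies in $(0,1)$. The function $\lambda_i$ is concave, with slopes between $\pm1/(2\bar Y)$, so by induction $p_N=p_N(u)$ is nondecreasing in $u$. Extend it by constants outside $[0,2b]$. The *calibrated* undersmoothed interval is the half-line $\{u:p_N(u)>V\}$, where $V$ is an independent uniform variable on $(0,1)$. Its endpoint may be infinite.

## 3. Main results

**3.1. Summary.** Section 3.2 gives a bound for all confidence sets and shows it to be sharp. Sections 3.3 and 3.4 treat one-sided gain and width, and Section 3.5 treats two-sided gain. Section 3.6 returns to the rates in [10].

**3.2. Main theorem.**

**THEOREM 1.** *Assume (2.1). There are constants $c,C,M_0>0$ such that the following hold for all large $n$.*

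*(a) If $e(I)\le\varepsilon$, $f\in\mathscr F_0$ and $0<M\le\ell$, then*
$$|G(I,f,t)|\le C\varepsilon^{q}\exp\{C(M\ell)^{1/2}\}.$$

*(b) If $M_0\le M\le c\ell$, there is a randomized interval $I$, depending on $t$, with $e(I)\le\varepsilon$ and*
$$G_2(I,t)\ge\varepsilon^{q}\exp\{c(M\ell)^{1/2}\}.$$

If overcoverage were free, the gain at a large multiple of $\rho$ could be close to $\alpha$. Part (a) shows that accurate coverage reduces it to $\varepsilon^{q-o(1)}$ whenever $M=o(\ell)$.

**3.3. One-sided confidence intervals.** Our more precise results concern the range
$$\varepsilon^{1/4}\le\tau\le1/\ell.\tag{3.1}$$
The lower limit ensures that the gains are of larger order than the permitted coverage error.

**THEOREM 2.** *Assume (2.1).*

*(a) Let $f\in\mathscr F_0$ and assume (3.1). Every sequence of confidence sets with $e(I)\le\varepsilon$ satisfies*
$$G(I,f,t)\le\{1+o(1)\}\,\phi(z)\,t/\sigma_*.\tag{3.2}$$

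*(b) There are sequences $K=K_n$ and $\gamma=\gamma_n$ for which the calibrated interval has $e(I)\le\varepsilon$ for large $n$, and has $G(I,f,t)\sim\phi(z)t/\sigma_*$ uniformly in $f\in\mathscr F$ and $\varepsilon^{1/4}\le\tau\le\ell$. If $\varepsilon n^{r/(2r+2)}\to\infty$, the same is true of the plain interval.*

*(c) Suppose, in the setting of (a), that $G(I,f,t)\sim\phi(z)t/\sigma_*$. Let $\hat f$ be the estimator used in (b). Then, with $P_f$-probability tending to one,*
$$f(x)-t\in I\quad\text{if and only if}\quad f(x)-t>\hat f-\sigma_*z.$$

Nothing in the hypotheses of (a) or (c) refers to kernels or bandwidths, so undersmoothing is a consequence of efficiency. Some upper limit on $\tau$ in (a) is necessary, by Theorem 1(b).

**3.4. Width.** For Studentized estimators, Theorem 2 becomes a statement about width. In the next result $\sigma_*$ is computed with $z=0$.

**COROLLARY.** *Assume (2.1). Let $\hat\theta$ and $\hat\sigma>0$ be any statistics such that*
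$$\sup_{f\in\mathscr F}\sup_y\big|P_f[\{\hat\theta-f(x)\}/\hat\sigma\le y]-\Phi(y)\big|\le\varepsilon.$$
*If $f\in\mathscr F_0$ and $P_f(\hat\sigma>\sigma_n)=O(\varepsilon)$, then $\sigma_n\ge\{1-o(1)\}\sigma_*$. When $\varepsilon n^{r/(2r+2)}\to\infty$, the bound is attained by an undersmoothed kernel estimator and its usual standard error.*

**3.5. Two-sided confidence intervals.** Bias enters Hall's two-sided expansion through its square, which after standardization has order $nh^{2r+1}$. Undersmoothing makes this term $O(\varepsilon)$, and uses only the observations within $O(h)$ of $x$.

**THEOREM 3.** *Assume (2.1) and (3.1).*

*(a) We have*
$$\sup_{I:\,e(I)\le\varepsilon}G_2(I,t)\asymp\tau^2(\varepsilon\ell^{\,r})^{q},$$
*and this order is attained by a randomized interval.*

*(b) Suppose $e(I)\le\varepsilon$ and $I$ depends on the sample only through the observations in $[x-h,x+h]$, where $h$ is nonrandom and $nh^{2r+1}=O(\varepsilon)$. Then $G_2(I,t)=O(\tau^2\varepsilon^q)$.*

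The improvement arises as follows. The interval between two independent, nearly median-unbiased estimators has coverage $1/2$, with an error proportional to the product of their median biases; compare [12]. With bandwidths $2^jh$ and $2^{-j}h$, the order of that product does not depend on $j$, and neither does the order of the gain. A constant multiple of $\ell$ such pairs can be built from disjoint parts of the line and then pooled. The intervals in Theorems 1(b) and 3(a) serve to establish the optimal orders, and we do not propose them for practical use.

**3.6. Comparison with Hall's rates.** An interval that behaves like a normal one with standard error $\sigma$ has one-sided gain of order $t/\sigma$, or two-sided gain of order $t^2/\sigma^2$. With $\varepsilon=n^{-\kappa}$ and logarithms ignored, the bounds in Theorems 2 and 3 correspond to
$$\sigma=n^{-(r-\kappa)q}\quad\text{(one-sided)},\qquad \sigma^2=n^{-(2r-\kappa)q}\quad\text{(two-sided)}.$$
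Hall's expansions are for a fixed density, so we compare only orders. His one-sided undersmoothed interval has $\kappa=2r/(2r+3)$ and $\sigma\asymp n^{-r/(2r+3)}$. His two-sided one has $\kappa=r/(r+1)$ and $\sigma^2\asymp n^{-r/(r+1)}$. Both lie exactly on these curves. His bias-corrected interval with four derivatives has $\kappa=12/17$ and $\sigma^2\asymp n^{-108/153}$, whereas the curve gives $n^{-124/153}$.

We have not determined the constant in Theorem 3. For $\tau$ between $1/\ell$ and a large constant, we have determined the optimal one-sided gain only up to a factor $\varepsilon^{o(1)}$.

## 4. Proofs of the theorems

Take $x=0$ and $n$ large. The letters $c$ and $C$ denote positive constants not depending on $n$, $t$, $f$ or $I$. Steps (i)–(v) prove the upper bounds. Step (vi) treats undersmoothing, and Steps (vii)–(ix) give the remaining constructions.

**STEP (i): Coverage as a polynomial in the density.** Let $\mathscr F_1$ be the class whose three constants are midway between those of $\mathscr F_0$ and $\mathscr F$. Call a real function $g$ *small* if it vanishes off $U$, has integral zero, and $g^{(r-1)}$ is Lipschitz on the line with constant $c_1$. Such a function satisfies $\sup|g|\le Cc_1$. We may therefore fix $c_1$ so that adding a small function takes $f_\circ$ into $\mathscr F_0$, takes $\mathscr F_0$ into $\mathscr F_1$, and takes $\mathscr F_1$ into $\mathscr F$.

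Let $e(I)\le\varepsilon$ and $f_0\in\mathscr F_1$, and put $\mathscr E=\{f_0(0)\in I\}$. For complex $g\in L^2(U)$ with $\int g=0$, write
$$\prod_{i=1}^n\{1+(g/f_0)(X_i)\}=\sum_{k=0}^n\Lambda_k(g),\qquad v=v(g)=n\int|g|^2/f_0,$$
where $\Lambda_k$ is homogeneous of degree $k$ in $g$. Under $f_0$ the $\Lambda_k$ are orthogonal, and $E|\Lambda_k|^2\le v^k/k!$. Define
$$F_k(g)=E_{f_0}\{(1_{\mathscr E}-\alpha)\Lambda_k(g)\},\qquad F=\sum_kF_k.$$
Then $F$ is a continuous polynomial in $g$. It equals $P_{f_0+g}(\mathscr E)-\alpha$ when $f_0+g$ is a density. By the Cauchy–Schwarz inequality,
$$|F(g)|\le e^{v/2},\qquad \Big|\sum_{k\in\mathscr K}F_k(g)\Big|\le v^{j/2}\quad\text{if }v\le1\text{ and }\min\mathscr K\ge j\ge2.\tag{4.1}$$

Call $g$ *null* if $f_0+g\in\mathscr F$ and $g(0)=0$. Every small function vanishing at $0$ is null. Since $e(I)\le\varepsilon$,
$$|F(g)|\le\varepsilon\quad\text{for null }g.\tag{4.2}$$

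**STEP (ii): An analytic curve joining true and false values.** Fix a smooth function $\psi$, supported in $[-1,1]$, equal to $1$ on $[-1/4,1/4]$, and with $\int\psi=0$. Put $\psi_H(y)=\psi(y/H)$ and
$$H=(C_1|t|)^{1/r},\qquad H_j=2^{-j}H,\qquad \Delta_j=\psi_{H_j}-\psi_{H_{j+1}}.$$
The function $\Delta_j$ is supported where $H_j/8\le|y|\le H_j$, so each point lies in at most four supports. For complex $\zeta$, define
$$g_\zeta=t\sum_{j\ge0}\frac{\zeta^j+\zeta^{-j}}{2^{rj}+2^{-rj}}\,\Delta_j.\tag{4.3}$$
This family has three properties.

First, if $|\zeta|=1$ then the $j$th fraction is real and at most $2\cdot2^{-rj}$ in modulus. Since $|\Delta_j^{(i)}|\le CH_j^{-i}$, the series converges in $C^{r-1}$, vanishes at $0$, and has $r$th derivative bounded by $C/C_1$ away from $0$. Fix $C_1$ so large that these $g_\zeta$, and also $t\psi_H$, are small. Then $sg_\zeta$ is null for $|\zeta|=1$ and $-1\le s\le1$.

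Second, at $\zeta=2^r$ the series telescopes, and $g_\zeta=t\psi_H$ as an element of $L^2$.

Third, let $0<\delta\le1/4$ and $R=2^{r+1/2-\delta}$. Since $\|\Delta_j\|^2\le CH_j$, the map $\zeta\mapsto g_\zeta$ is analytic into $L^2$ on a neighbourhood of the annulus $1\le|\zeta|\le R$. On that annulus,
$$v(g_\zeta)\le Cnt^2H\sum_j2^{-2\delta j}\le CM/\delta.\tag{4.4}$$

We shall use a form of the three-circles theorem. Let $\Psi$ be analytic on the closed annulus, with $|\Psi|\le4\varepsilon$ on the unit circle. Suppose all its Fourier coefficients on $|\zeta|=R$ have modulus at most $m$. Its $k$th Laurent coefficient is then bounded by $\min(4\varepsilon,mR^{-k})$. Summing two geometric series, with ratios $2^{-r}$ and $2^r/R\le2^{-1/4}$, gives
$$|\Psi(2^r)|\le C\varepsilon\,(m/\varepsilon)^{r/(r+1/2-\delta)}\le C\varepsilon^qm^{1-q}\max(1,m/\varepsilon)^\delta.\tag{4.5}$$
The second inequality holds because the exponent lies between $1-q$ and $1-q+\delta$. In particular,
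$$|\Psi(2^r)|\le C\varepsilon^qm^{1-q}\quad\text{if }\delta=1/\ell\text{ and }m\le1.\tag{4.6}$$
We also note that $M^{1-q}=\tau^2$.

**STEP (iii): Upper bounds in Theorems 1 and 3.** For Theorem 1(a), take $f_0=f-t\psi_H$, so that
$$G(I,f,t)=-F(t\psi_H).\tag{4.7}$$
Apply (4.5) to $\Psi(\zeta)=F(g_\zeta)$. By (4.1) and (4.4) we may take $m=\exp(CM/\delta)$. Hence $|G|\le C\varepsilon^q\exp(CM/\delta+\delta\ell)$. The choice $\delta=(M/\ell)^{1/2}/4$ proves the claim.

For Theorem 3(a), take $f_0=f_\circ$ and $\delta=1/\ell$. Both $f_\circ\pm t\psi_H$ belong to $\mathscr F_0$, so
$$G_2(I,t)\le-\tfrac12\{F(t\psi_H)+F(-t\psi_H)\}\le\varepsilon+|\Psi(2^r)|,\tag{4.8}$$
where $\Psi(\zeta)=\frac12\{F(g_\zeta)+F(-g_\zeta)\}-F(0)$. Condition (3.1) gives $M\le\ell^{-2}$. Therefore (4.1) and (4.4) show that, on the outer circle,
$$|\Psi(\zeta)-F_2(g_\zeta)|\le C(M\ell)^2\le CM.$$

Now $F_2(g)=\mathscr L(g\otimes g)$, where
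$$\mathscr L(w)=E_{f_0}\Big\{(1_{\mathscr E}-\alpha)\sum_{i<j}\frac{w(X_i,X_j)}{f_0(X_i)f_0(X_j)}\Big\}.$$
If $w$ is supported in $U^2$ and integrates to zero in each argument, the summands are orthogonal, and so $|\mathscr L(w)|\le Cn\|w\|$. On the outer circle,
$$g_\zeta=\sum_{j\in\mathbb Z}\beta_j\Delta_{|j|}(\zeta/R)^j,\qquad n\beta_j^2\|\Delta_{|j|}\|^2\le CM2^{-2\delta|j|}.$$
The $k$th Fourier coefficient of $F_2(g_\zeta)$ is thus $\mathscr L(W_k)$, where
$$W_k=\sum_{j\in\mathbb Z}\beta_j\beta_{k-j}\,\Delta_{|j|}\otimes\Delta_{|k-j|}.$$
At most eight terms are nonzero at any point, so
$$n^2\|W_k\|^2\le CM^2\sum_j2^{-2\delta|j|}\le CM^2\ell.$$
We may therefore use (4.6) with $m=CM\ell^{1/2}$, which gives $|\Psi(2^r)|\le C\tau^2(\varepsilon\ell^r)^q$. The term $\varepsilon$ in (4.8) is negligible, since $\tau^2\varepsilon^q\ge\varepsilon^{5/6}$.

For Theorem 3(b), note that $h^r=O(\rho\varepsilon^{rq})=o(t)$, because $rq\ge1/3$. Hence $h\le H/4$, and $\psi_H=\psi_{4h}$ on $[-h,h]$. The probability of $\mathscr E$ depends only on the density on $[-h,h]$, so we may replace $\psi_H$ by $\psi_{4h}$ in the middle term of (4.8). By (4.1),
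$$G_2(I,t)\le\varepsilon+v(t\psi_{4h})\le\varepsilon+Cnht^2=O(\tau^2\varepsilon^q).$$

**STEP (iv): The constant $Q$.** Put $c_r=(2r+1)(2r)^{-2rq}$. We show that $0<Q<\infty$, and that for each $0<\gamma<1$ there is a smooth, compactly supported function $\xi\ne0$ with
$$\int\xi=0,\qquad|\xi^{(r)}|\le1,\qquad \xi(0)\ge(1-\gamma)c_rQ^q\|\xi\|^{2rq}.\tag{4.9}$$
This is the classical duality between optimal kernels and Landau–Kolmogorov inequalities [7], [9]. We give a proof because we need compact supports.

Let $A>0$ be the supremum of $g(0)/(\|g\|^{2rq}\|g^{(r)}\|_\infty^q)$ over nonzero $g\in C_c^\infty$. For any kernel and any $h>0$,
$$|g(0)|\le h^{-1/2}\|K\|\,\|g\|+h^rB(K)\|g^{(r)}\|_\infty.$$
Since $\min_h(u_1h^{-1/2}+u_2h^r)=c_ru_1^{2rq}u_2^q$, we obtain $A\le c_rQ^q<\infty$. In particular $Q>0$.

Conversely, put $B_0=(A/c_r)^{2r+1}$. The same identity gives $|g(0)|\le\|g\|+B_0\|g^{(r)}\|_\infty$. By the Hahn–Banach and Riesz theorems, there are a function $K_1$ with $\|K_1\|\le1$ and a signed measure $\mu$ of total variation at most $B_0$ such that
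$$g(0)=\int K_1g+\int g^{(r)}\,d\mu,\qquad g\in C_c^\infty.$$
Let $0\le\chi_0\le1$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Put $K_T=K_1\chi_0(\cdot/T)$ and let $T\to\infty$. Applying the identity to $y^i\chi_0(y/T)$ gives
$$\int y^iK_T(y)\,dy=1_{\{i=0\}}+o(T^{i-r}),\qquad0\le i<r.$$
Next apply it to $g\chi_0(\cdot/T)$, where $g$ is smooth, $|g^{(r)}|\le1$, and $g(0)=\dots=g^{(r-1)}(0)=0$. Since $|g^{(r-i)}(y)|\le|y|^i$, we obtain $|\int K_Tg|\le B_0+o(1)$ uniformly in $g$.

The moments of $K_T$ can be made exact by adding a function supported in $[-T,T]$ and of size $o(T^{-r-1})$. This changes the last bound and the $L^2$ norm by $o(1)$. For fixed $T$, truncating the values and correcting the moments again produces a bounded kernel at arbitrarily small further cost. Hence $Q\le B_0$, and $A=c_rQ^q$.

Finally, take a nearly extremal $g$ with $\|g^{(r)}\|_\infty=1$. Let $\chi$ be a smooth probability density supported in $[1,2]$. Subtracting $(\int g)T^{-1}\chi(\cdot/T)$ from $g$, with $T$ large, gives (4.9).

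**STEP (v): Proof of Theorem 2(a).** Take $f_0=f-t\psi_H$ and $\delta=1/\ell$. We first show that only the linear part of $F$ matters in (4.7). For $0<s\le1$, put
$$\Psi_s(\zeta)=F(sg_\zeta)-2F(sg_\zeta/2)+F(0).$$
Its modulus is at most $4\varepsilon$ on the unit circle. The constant and linear terms cancel, so its modulus is at most $Cs^2M\ell$ on the outer circle. By (4.6),
$$|\Psi_s(2^r)|\le Cs^{2(1-q)}\tau^2\ell^{1-q}\varepsilon^q.$$
The quotient $\{F(st\psi_H)-F(0)\}/s$ changes by $\Psi_s(2^r)/s$ when $s$ is halved, and tends to $tF_1(\psi_H)$ as $s\to0$. Since $2(1-q)>1$, we may sum over $s=1,\frac12,\frac14,\dots$. Using (3.1) and $|F(0)|\le\varepsilon$, we find
$$G(I,f,t)=-tF_1(\psi_H)+o(t/\sigma_*).\tag{4.10}$$

Next we pass to a finer scale. Fix $\xi$ as in (4.9), supported in $[-T,T]$. Define $h$, $\xi_h$ and $\omega$ by
$$\{n/f(0)\}^{1/2}Lh^{r+1/2}\|\xi\|=2r\varepsilon/\phi(z),\qquad \xi_h(y)=Lh^r\xi(y/h),\qquad\omega=\xi_h(0).$$
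Then $nh\to\infty$, $h=o(H)$ and $\varepsilon h^{-r}\asymp1/\sigma_*$. Substitution in (4.9) gives
$$\omega\ge(1-\gamma)(2r+1)\,\varepsilon\sigma_*/\phi(z).\tag{4.11}$$

Fix a large $D\ge4T$, and choose $J$ so that $h'=H_J$ lies in $[Dh,2Dh)$. The functions $\pm s\Delta_j$ are null for $0<s\le cH_j^r$. Take $s=c\min\{H_j^r,\varepsilon^{1/3}(nH_j)^{-1/2}\}$. Applying (4.1) and (4.2) to the odd part of $F$ gives $s|F_1(\Delta_j)|\le C\varepsilon$. Summing over $j<J$,
$$|F_1(\psi_H)-F_1(\psi_{h'})|\le C\{\varepsilon(Dh)^{-r}+\varepsilon^{2/3}(nH)^{1/2}\}\le\{C_\xi D^{-r}+o(1)\}/\sigma_*.\tag{4.12}$$
Here $C_\xi$ does not depend on $D$, and we have used $(nH)^{1/2}\le C/\rho$.

To bound $F_1(\psi_{h'})$, we use two null functions that exploit the full bound $L$. Let $k$ vanish at $0$ together with its first $r-1$ derivatives, and satisfy $k^{(r)}=f_0^{(r)}1_{[-Th,Th]}$. Then $|k^{(r-i)}(y)|\le LTh|y|^{i-1}$ for $1\le i\le r$. Put
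$$k_1=k\psi_{h'}-\Big(\int k\psi_{h'}\Big)\frac{\chi(\cdot/h')}{h'},\qquad w=\omega\psi_{h'}-\xi_h.$$
Both functions vanish at $0$, have integral zero and tend uniformly to zero. The $r$th derivative of $f_0-k_1\pm w$ equals $\mp\xi_h^{(r)}$ on $[-Th,Th]$. Elsewhere it differs from $f_0^{(r)}$ by at most $C_\xi/D$. So $-k_1\pm w$ are both null if $D$ is large. For both, $v=O(nh^{2r+1})=O(\varepsilon^2)$. Subtracting the two values of $F$, and using (4.1) and (4.2), we obtain
$$|\omega F_1(\psi_{h'})-F_1(\xi_h)|=|F_1(w)|\le\varepsilon+O(\varepsilon^2).\tag{4.13}$$

Let $S=\Lambda_1(\xi_h)/v(\xi_h)^{1/2}$. Under $f_0$ it has mean $0$ and variance $1$, and it is asymptotically normal because $nh\to\infty$. Put
$$d_n=E\{(S-z)(1_{\mathscr E}-1_{S<z})\}=E\big[\,|S-z|;\ \mathscr E\triangle\{S<z\}\big]\ge0.$$
Since $P(\mathscr E)\to\alpha$ and $E(S;S<z)\to-\phi(z)$,
$$E(S1_{\mathscr E})=d_n-\phi(z)+o(1).\tag{4.14}$$
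Also $F_1(\xi_h)=v(\xi_h)^{1/2}E(S1_{\mathscr E})$ and $v(\xi_h)^{1/2}\sim2r\varepsilon/\phi(z)$. Combine (4.10)–(4.14) and let $D\to\infty$, noting that $S$ does not depend on $D$. The result is
$$\frac{\sigma_*G(I,f,t)}{\phi(z)t}\le\frac{\{1-2rq\,d_n/\phi(z)\}_+}{1-\gamma}+o(1).\tag{4.15}$$
Letting $\gamma\to0$ proves (3.2).

**STEP (vi): Theorem 2(b) and (c), and the Corollary.** Fix $K$ and $\gamma$, and return to the notation of Section 2.3. By Bernstein's inequality, $|\tilde\theta-f(0)|\le1/\log n$ except with probability $o(\varepsilon)$, uniformly in $f\in\mathscr F$. Condition on such a value of $\tilde\theta$. We claim that, uniformly in $f$ and in $|u-E\hat f|\le2\rho\ell$,
$$P(u\in I)=\alpha+\{1+o(1)\}\phi(z)(u-E\hat f)/\sigma+o(\varepsilon).\tag{4.16}$$
Observe that $\rho\ell=o(\sigma)$, $Nh\to\infty$ and $\sigma=s/(hN^{1/2})$.

For the plain interval we use the Berry–Esseen theorem for Student's statistic [2]. It bounds the Kolmogorov distance from $\Phi$ by $CN^{-1/2}$ times the standardized third absolute moment, which here gives $O\{(nh)^{-1/2}\}$. By Chebyshev's inequality, $\hat\sigma/\sigma=1+o(1)$ outside an event whose probability has the same order. That order is $o(\varepsilon)$ when $\varepsilon n^{r/(2r+2)}\to\infty$, and (4.16) follows.

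For the calibrated interval, $EY_i=h(E\hat f-u)=o(sN^{-1/2})$ and $EY_i^2\sim s^2$. Fix $0<\delta<1$ and consider $i\le(1-\delta)N$, so that $w_i\to0$. Uniformly in $0<p<1$ and $|y|\le\bar Y$,
$$\lambda_i(p)=w_i\{\Gamma(p)+o(1)\},$$
$$\Gamma\{p-\lambda_i(p)y\}=\Gamma(p)-\Gamma'(p)\lambda_i(p)y-\tfrac12w_i^2y^2\{\Gamma(p)+o(1)\}.$$
On compact subsets of $(0,1)$ this follows from Taylor's theorem and $\Gamma''=-1/\Gamma$. Near the endpoints, both $o(1)$ terms are bounded by $C\Gamma(p)$, which is small. Indeed, by concavity $\Gamma\ge\Gamma(p)/2$ between $p$ and $p-\lambda_i(p)y$.

Since $\Gamma\Gamma'$ is bounded, taking expectations gives
$$E\Gamma(p_i)=\Big\{1-\frac1{2(N-i+1)}\Big\}E\Gamma(p_{i-1})+o(N^{-1}).$$
Therefore $E\Gamma(p_i)=\phi(z)(1-i/N)^{1/2}+o(1)$. The indices $i>(1-\delta)N$ contribute at most $C(\delta N)^{1/2}/s$ to $\sum\lambda_i$. Letting $\delta\to0$,
$$\sum_{i=1}^NE\lambda_i(p_{i-1})\sim\phi(z)N^{1/2}/s.\tag{4.17}$$
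By (2.4), $P(u\in I)=Ep_N=\alpha-EY_1\sum_iE\lambda_i(p_{i-1})$. This proves (4.16).

Let $S'$ be $\hat f$ standardized by its mean and standard deviation. Then $p_N=\alpha-\sum\lambda_i(p_{i-1})(Y_i-EY_i)+o(1)$, where the remainder is bounded deterministically. So (4.17) gives $E(S'1_{u\in I})\to-\phi(z)$. The identity (4.14), applied to $S'$, now shows that
$$P\big[\{u\in I\}\triangle\{S'<z\}\big]\to0,\tag{4.18}$$
with the same uniformity.

We have $|E\hat f-f(0)|\le LB(K)h^r$. Hence (2.3) and (4.16) give $e(I)\le\{1-\gamma+o(1)\}\varepsilon$ and $G\sim\phi(z)t/\sigma$. Moreover
$$\sigma/\sigma_*\to\big[B(K)\|K\|^{2r}/\{(1-\gamma)Q\}\big]^q.$$
Let $B(K_n)\|K_n\|^{2r}\to Q$ and $\gamma_n\to0$, sufficiently slowly that these uniform statements and (4.18) persist. This proves (b).

For (c), suppose $I$ attains (3.2). Then (4.15) gives $\limsup d_n\le C\gamma$, where $\gamma$ is now the number in (4.9). Therefore
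$$P_{f_0}[\mathscr E\triangle\{S<z\}]\le P_{f_0}(|S-z|\le\gamma^{1/2})+d_n\gamma^{-1/2}\le C\gamma^{1/2}+o(1).$$
The calibrated interval satisfies the same inequality with the same $S$. Since $\gamma$ is arbitrary, the two sets agree about $f(0)-t$ with $P_{f_0}$-probability tending to one. This transfers to $P_f$ because $v(t\psi_H)\to0$. Part (c) now follows from (4.18), as $t$ and the bias of $\hat f$ are $o(\sigma_*)$.

For the Corollary, apply (a) to $I=[\hat\theta,\infty)$ with $\alpha=1/2$ and $\tau=1/\ell$. The hypotheses give $G\ge\Phi(t/\sigma_n)-\frac12-O(\varepsilon)$. Since $\varepsilon=o(t/\sigma_*)$ and $t/\sigma_*\to0$, the lower bound on $\sigma_n$ follows. For attainment, use (2.3) with $z=0$. The Berry–Esseen argument above bounds the Kolmogorov distance by $\{1-\gamma+o(1)\}\varepsilon$, and we again let $K$ and $\gamma$ vary slowly.

**STEP (vii): Nearly fair signs.** The remaining constructions use a Poisson number of observations, with mean $n/2$. If that number exceeds $n$ we report the empty set, which alters probabilities by at most $e^{-cn}$. Random allocation then provides any number $m$ of independent Poisson processes of intensity $\nu f$, where $\nu=n/(2m)$.

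Fix a kernel $K$ supported in $(1,2]$, and put $\bar K=\sup|K|$. Given one process and a bandwidth $h$, retain each point $X$ with probability $|K(X/h)|/\bar K$. Let $N_+$ and $N_-$ count the retained points at which $K(X/h)$ is positive and negative, respectively. With $\Pi$ an independent unit-rate Poisson counting process, define
$$S_h(u)=\operatorname{sign}\{N_+-N_--\Pi(\nu hu/\bar K)\},\qquad0\le u\le2b.$$
A zero is resolved by a fair coin, tossed once for all $u$. Thus $S_h(u)=\pm1$, and it changes sign at most once. Signs built from different processes, or from distinct members of a dyadic sequence of bandwidths, are independent.

Put $f_h=\int K(y)f(hy)\,dy=f(0)+O(h^r)$ and $\eta=(\nu h)^{1/2}(f_h-u)$. If $\nu h\ge1$, then uniformly over $\mathscr F$,
$$|ES_h(u)|\le C|\eta|,\qquad ES_h(u)/\eta\ge c\quad\text{if }0<|\eta|\le2,\tag{4.19}$$
$$P\{S_h(u)\ne S_h(u')\}\le C(\nu h)^{1/2}|u-u'|.\tag{4.20}$$
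To see this, write $ES_h(u)=P(Z_1>Z_2)-P(Z_1<Z_2)$. The $Z_i$ are independent Poisson variables whose means satisfy $\mu_1\asymp\nu h$ and $\mu_1-\mu_2=(\nu h)^{1/2}\eta/\bar K$. The expression vanishes when $\mu_2=\mu_1$, and its derivative in $\mu_2$ is $-P(Z_1-Z_2\in\{0,1\})$. By Stirling's formula this probability is at most $C\mu_1^{-1/2}$, and it is at least $c\mu_1^{-1/2}$ when $|\eta|\le2$.

We shall specify intervals through their inclusion probabilities. Let $\pi\ge0$ be a step function on an interval, whose initial value plus total upward variation is at most $1$. Then there is a random interval, possibly empty, that contains each $u$ with probability $\pi(u)$. For give each connected component of $\{\pi>y\}$ the weight $dy$, for $y>0$. The total weight is the initial value plus the upward variation, and the remaining weight goes to the empty set. Below, $\alpha_*=\min(\alpha,1-\alpha)$.

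**STEP (viii): Proof of Theorem 1(b).** Let $\gamma>0$ be a small constant, and put $M_0=1/\gamma$ and $m=2\lfloor\gamma M\rfloor$. In each of the $m$ processes use the bandwidths $h_j=2^{-j}/(\nu t^2)$, for $1\le j\le k$. Then
$$(\nu h_j)^{1/2}|t|=2^{-j/2},\qquad h_j^r\le2^{-jr}(4\gamma)^r|t|.$$
For small $\gamma$ the bias is at most $|t|/2$. By (4.19), there are $\beta=C\gamma^r$ and $c_0>0$, with $C$ and $c_0$ not depending on $\gamma$, such that
$$|ES_{h_j}\{f(0)\}|\le\beta2^{-j(r+1/2)},\qquad|ES_{h_j}\{f(0)\pm t\}|\ge c_02^{-j/2}.$$

Let $Z(u)$ be the product of all $mk$ signs, and put $e_k=\prod_{j\le k}\{\beta2^{-j(r+1/2)}\}^m$. Since $m$ is even,
$$|EZ\{f(0)\}|\le e_k,\qquad EZ\{f(0)\pm t\}\ge(c_0\beta^{-q})^{mk}e_k^q.$$
Take $k$ to be the largest integer with $e_k\ge\varepsilon$. Once $\gamma$ is fixed, $k\asymp(\ell/m)^{1/2}$, and $k\ge2/q$ if $M\le c\ell$ with $c$ small. Also $k=O\{(\log n)^{1/2}\}$, so $\nu h_k=2^{-k}t^{-2}\ge1$, as (4.19) requires.

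Use the inclusion probability
$$\pi(u)=\alpha-\frac{\alpha_*\varepsilon}{4mk\,e_k}\,Z(u),\qquad0\le u\le2b.$$
Since $Z$ has at most $mk$ jumps, $\pi$ is realized by a random interval. Its coverage error is at most $\varepsilon/4+e^{-cn}\le\varepsilon$. Moreover $1\ge\varepsilon/e_k>e_{k+1}/e_k\ge\{\beta2^{-(2r+1)k}\}^m$. Hence
$$G_2(I,t)+e^{-cn}\ge\frac{\alpha_*\varepsilon^q}{4mk}\,\big\{c_02^{-(2r+1)}\beta^{-q/2}\big\}^{mk}.$$
For sufficiently small $\gamma$ the right-hand side exceeds $2\varepsilon^qe^{mk}$. Since $mk\asymp(M\ell)^{1/2}$, the result follows.

**STEP (ix): The lower bound in Theorem 3(a).** Use one Poisson process. For a small constant $\gamma>0$, put $J=\lfloor\gamma\ell\rfloor$ and define $h$ by $nh^{2r+1}=\gamma\varepsilon J^{-1/2}$. Let
$$V_j(u)=S_{2^jh}(u)\,S_{2^{-j}h}(u),\qquad1\le j\le J.$$
The largest bandwidth is at most $n^{-q}\varepsilon^{q-\gamma}$. For small $\gamma$, its $r$th power is $o(t)$ by (3.1), and $n2^{-J}h\to\infty$ by (2.1). The $V_j(u)$ are independent signs. By (4.19), their means $m_j$ satisfy
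$$|m_j|\le Cnh^{2r+1}\ \text{ at }u=f(0),\qquad m_j\asymp nht^2=o(J^{-1/2})\ \text{ at }u=f(0)\pm t.$$

Let $\Omega(y)=\max\{-1,\min(1,y)\}$, and put
$$\pi(u)=\alpha-\tfrac14\alpha_*\,\Omega\Big\{J^{-1/2}\sum_jV_j(u)\Big\}.$$
The expectation of the $\Omega$ term is a multilinear function of $m_1,\dots,m_J$, and vanishes at the origin. Its $j$th partial derivative is
$$\tfrac12E\{\Omega(Z_j+J^{-1/2})-\Omega(Z_j-J^{-1/2})\},\qquad Z_j=J^{-1/2}\sum_{i\ne j}V_i.$$
This lies in $[0,J^{-1/2}]$. By the central limit theorem it is at least $cJ^{-1/2}$ when all the means are $o(J^{-1/2})$. Consequently, for small $\gamma$,
$$|E\pi\{f(0)\}-\alpha|\le CJ^{1/2}nh^{2r+1}\le\varepsilon/2,$$
$$\alpha-E\pi\{f(0)\pm t\}\ge cJ^{1/2}nht^2\ge c\,\tau^2(\varepsilon\ell^r)^q.\tag{4.21}$$

It remains to obtain an interval. Let $\tilde f$ be a kernel estimator with bandwidth $n^{-q}$. By Bernstein's inequality, $|\tilde f-f(0)|\le\ell\rho$ except with probability $o(\varepsilon)$. Restrict $\pi$ to the window $|u-\tilde f|\le2\ell\rho$. On the event just described, this window contains $f(0)$ and $f(0)\pm t$, and lies within $3\ell\rho$ of $f(0)$.

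By (4.20), each of the $2J$ independent signs changes within $3\ell\rho$ of $f(0)$ with probability at most $C\ell\varepsilon^{(q-\gamma)/2}$. The probability that more than $J^{1/2}$ of them do so is at most
$$\{CJ\ell\varepsilon^{(q-\gamma)/2}\}^{J^{1/2}}=o(\varepsilon).$$
If at most $J^{1/2}$ signs change in the window, the initial value of $\pi$ plus its upward variation is at most $\alpha+3\alpha_*/4\le1$. In that case we report the random interval of Step (vii), and otherwise the empty set. The inclusion probabilities of $f(0)$ and $f(0)\pm t$ then differ from the corresponding values of $E\pi$ by $o(\varepsilon)$, uniformly over $\mathscr F$. Thus $e(I)\le\varepsilon$, and (4.21) completes the proof. ∎
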